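# Limits of Global $L^p$ Stability for Observers of the Quasilinear Diffusion Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-dimensional, uniformly parabolic quasilinear diffusion equation admits a boundary observer that is exponentially stable in $L^1$, with constants independent of the initial conditions of the system and of the observer. We study whether such a uniform guarantee is possible in a stronger norm. For every nonconstant diffusivity, it fails in $L^\infty$: arbitrarily small errors can grow to a fixed size. It fails in every $L^p$, $p>1$, if the nonconstant diffusivity is monotone, grows like a power, or is a bounded integrable perturbation of a constant. These obstructions apply to every observer that tracks the state when correctly initialized and is Hölder continuous with respect to the measurement.

## I. Introduction

Heat conduction in plasmas and filtration in porous media are modeled by diffusion equations whose diffusivity is a function of the state [3]. When only a boundary value is measured, the rest of the state must be estimated. The norm in which the estimate is certified then matters, since a small $L^1$ error does not exclude an undetected hot spot.

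Belhadjoudja and Morris obtained a local $H^1$ result for a backstepping observer in [2]. In [1], they designed an observer whose error $e$ satisfies
$$|e(\cdot,t)|_{L^p}\le C\exp(-\omega t)\,|e(\cdot,0)|_{L^p}\qquad\forall t\ge0\tag{1}$$
with $p=1$, for every diffusivity bounded below by a positive constant. The constants $C,\omega>0$ depend on neither of the two initial conditions. They leave open global exponential stability for $p>1$. We consider this question in the same uniform sense.

We prove that their observer satisfies (1) with $p=\infty$ if and only if the equation is linear. Among monotone diffusivities, the same equivalence holds for each $p>1$. Estimate (1) also fails for all $p>1$ for power-like diffusivities, including the example of [1], and for arbitrarily small nonzero compactly supported perturbations of a constant. In all these cases, no other observer with a mild robustness to measurement errors does better. Our examples have large amplitude, so they do not exclude constants that depend on the size of the initial conditions.

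The closest results that we know concern the porous medium equation $u_t=(u^m)_{xx}$. Using explicit blow-up solutions, Vázquez [4, Section 2.3.1] shows that the distance between two solutions can become unbounded in $L^\infty$ when $m=2$, and in $L^p$ when $m>2$ and $p>\max\{1,(m-1)/(2m-4)\}$. We use the same solutions for power-like diffusivities, and reach all $m>1$ and $p>1$. For $0<m<2$, there are contractions for distances between powers of solutions [5]. These works rely on the homogeneity of the equation. We know of no earlier obstruction for general, or for bounded, diffusivities.

The difference of two solutions obeys a linear equation $e_t=(\theta e)_{xx}$. Fabes and Kenig [6] showed that such an equation can concentrate mass if $\theta$ is chosen to vary on ever finer scales as time advances. The difficulty here is that $\theta$ cannot be chosen: it is generated by an unforced diffusion, which erases fine scales. We therefore store the fine scales far away in the initial condition, in large waves that arrive at a prescribed instant. For $p=\infty$, we compute the effect of one very fast front and show that a suitable cycle of fronts doubles the error. For finite $p$ and bounded diffusivities, we use oscillating waves. One ingredient is a nonlinear version of Jones's Runge theorem for the heat equation [7]: for bounded Lipschitz perturbations of a linear diffusivity potential, unforced solutions approximate every measurable function of $(x,t)$ in measure.

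## II. Notations

We write $u(t)$ for $u(\cdot,t)$, and $|\cdot|_{L^p}$ for the norm over the spatial domain, either $(0,1)$ or $\mathbb R$. The conjugate exponent of $p$ is $q$. The space $\mathscr C_b^3$ consists of the functions on $\mathbb R$ whose derivatives of order $0$ to $3$ are bounded and continuous. A *pair on the line* is a pair of elements of $\mathscr C_b^3$ whose difference has compact support.

We let $Q_T:=\mathbb R\times(0,T)$ and $X_\lambda(T):=L^2(Q_T;\exp(-\lambda|x|)\,dx\,dt)$ for $\lambda>0$. Convergence in measure is always meant on bounded sets. The problem
$$d_t=(\theta d+f)_{xx},\qquad d(0)=d_o,\tag{2}$$
means that $d(t)=d_o+\partial_x^2\int_0^t(\theta d+f)\,ds$ as distributions, for every $t$. Finally, $M_N$ is a smooth nondecreasing function that is constant on $[N+1,\infty)$ and satisfies $\min\{s,N\}\le M_N(s)\le s$.

## III. System Description

The system is
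$$\Sigma:\quad z_t=\Psi(z)_{xx}\ \text{ on }(0,1),\qquad \Psi(z)_x\big|_{x=0}=\Psi(z)_x\big|_{x=1}=0,\qquad z(0)=z_o,$$
with output $y(t):=z(1,t)$. We keep the hypothesis of [1] throughout.

**Assumption 1.** $\Psi\in\mathscr C^3(\mathbb R)$, and the diffusivity $\alpha:=\Psi'$ satisfies $\alpha\ge\mu>0$. •

We also use the equation $u_t=\Psi(u)_{xx}$ on the whole line. For $u_o\in\mathscr C_b^3$, it has a unique bounded classical solution $u=Su_o$. This solution takes values in $[\inf u_o,\sup u_o]$, and $u_t,u_x,u_{xx}$ are bounded on each $Q_T$ [8, Chapter V, Theorem 8.1].

Two solutions $u,v$ can be subtracted in two ways. First, $u-v$ solves (2) with $f=0$ and the *secant coefficient* $\theta=\int_0^1\alpha(v+\tau(u-v))\,d\tau$. Second, $W:=\Psi(u)-\Psi(v)$ solves
$$W_t=\alpha(u)W_{xx}+bW,\qquad b:=v_t\,\frac{\alpha(u)-\alpha(v)}{\Psi(u)-\Psi(v)},\tag{3}$$
with $b:=0$ where $u=v$. This gives the strong maximum principle and comparison with classical sub- and supersolutions. A supersolution may be unbounded above, since comparison is only needed where it lies below the bounded solution.

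## IV. Observer Class

The observer of [1], with gain $k>0$, is
$$\hat\Sigma:\quad \hat z_t=\Psi(\hat z)_{xx},\qquad \Psi(\hat z)_x\big|_{x=0}=0,\qquad \Psi(\hat z)_x\big|_{x=1}=k\big(\Psi(y)-\Psi(\hat z(1,\cdot))\big),\qquad \hat z(0)=\hat z_o.$$
We call $(z_o,\hat z_o)$ *admissible* if both functions are in $\mathscr C^3([0,1])$ and equal one and the same constant near the endpoints. Such pairs satisfy the compatibility conditions of [1], so $\Sigma$ and $\hat\Sigma$ have forward-complete classical solutions [1, Propositions 1 and 2]. We denote by $\tilde z$ the solution to $\Sigma$ starting from $\hat z_o$, and by $\tilde y$ its output.

**Definition 1.** An *observer* is any rule that assigns estimates $\hat z(t)\in L^1(0,1)$ to $\hat z_o$ and $y$. It is *consistent* if, for every $R>0$, there are $K,\beta>0$ such that
$$|\hat z(t)-\tilde z(t)|_{L^1}\le K\max_{0\le s\le t}|y(s)-\tilde y(s)|^\beta\qquad\forall t\in[0,1],$$
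for all admissible pairs bounded by $R$. •

In other words, a correctly initialized observer follows the state up to a power of the measurement error. No structure is imposed, and $K,\beta$ may depend on $R$ in any way. We write $e:=z-\hat z$ and $e_o:=z_o-\hat z_o$.

**Proposition 1.** $\hat\Sigma$ is consistent. □

*Proof.* The function $W:=\Psi(\hat z)-\Psi(\tilde z)$ satisfies $W_x=0$ at $x=0$, and $W_x=-kW+k(\Psi(y)-\Psi(\tilde y))$ at $x=1$. Multiply $(\hat z-\tilde z)_t=W_{xx}$ by $W/\sqrt{W^2+\varepsilon^2}$, integrate, and let $\varepsilon\to0$, as in [1, Lemma 7]. This gives $|\hat z(t)-\tilde z(t)|_{L^1}\le k\int_0^t|\Psi(y)-\Psi(\tilde y)|\,ds$. ∎

## V. Instability in $L^\infty$

The first result requires nothing of $\Psi$ beyond Assumption 1 and nonlinearity.

**Theorem 1.** Let Assumption 1 hold, and suppose that $\alpha$ is not constant. There exists $g_*>0$, depending only on $\Psi$, with the following property. For every consistent observer and every $\varepsilon\in(0,1]$, there are an admissible pair and a time $t\in(0,\varepsilon]$ such that
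$$|e_o|_{L^\infty}\le\varepsilon,\qquad |e(t)|_{L^\infty}\ge g_*.$$
□

**Remark 1.** The hypothesis is necessary. If $\alpha\equiv a$, the error of $\hat\Sigma$ solves a linear heat equation. Let $\xi\in(0,\pi/2)$ satisfy $\xi\tan\xi=k$. Comparison with multiples of $\exp(-a\xi^2t)\cos(\xi x)$ gives (1) for $p=\infty$, with $C=1/\cos\xi$ and $\omega=a\xi^2$. The error semigroup is symmetric, so duality and interpolation give the same bound for all $p\in[1,\infty]$. •

### A. Preliminary Lemmas

We begin with a standard energy estimate.

**Lemma 1.** Let $\theta$ be measurable, with $0<m\le\theta\le\Lambda$. Let $d,f,d_o\in X_\lambda(T)$, with $d_o$ independent of time, satisfy (2). Then
$$\|d\|_{X_\lambda(T)}\le C(m,\Lambda,\lambda,T)\big(\|d_o\|_{X_\lambda(T)}+\|f\|_{X_\lambda(T)}\big).$$
If the right-hand side tends to zero along a sequence with fixed $m,\Lambda,\lambda,T$, then $d(t)\to0$ as distributions for every $t\le T$. □

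*Proof.* The function $U:=\int_0^t(\theta d+f)\,ds$ has $U,U_t,U_{xx}\in X_\lambda(T)$, vanishes at $t=0$, and solves $U_t/\theta-U_{xx}=d_o+f/\theta$. With $\rho:=\exp(-\lambda|x|)$, multiplication by $\rho U_t$ gives
$$\frac12\frac{d}{dt}\int\rho U_x^2+\frac1\Lambda\int\rho U_t^2\le\int\rho|U_t|\Big(|d_o|+\frac{|f|}{m}+\lambda|U_x|\Big).$$
Young's and Grönwall's inequalities bound $U_t$, hence $d=(U_t-f)/\theta$. The last assertion follows from the meaning of (2). ∎

The next lemma transfers examples from the line to any consistent observer.

**Lemma 2.** Fix a consistent observer, a pair on the line $(u_o,\hat u_o)$, and $T>0$. For small $\delta>0$, there are admissible pairs such that, for every $p\in(1,\infty]$,
$$\delta^{-1/p}|e_o|_{L^p}=|u_o-\hat u_o|_{L^p},\qquad \liminf_{\delta\to0}\delta^{-1/p}|e(\delta^2T)|_{L^p}\ge|(Su_o-S\hat u_o)(T)|_{L^p}.$$
□

*Proof.* Let $c:=u_o(0)$. Take $\chi\in\mathscr C_c^\infty(-\frac14,\frac14)$ with $0\le\chi\le1$ and $\chi=1$ near $0$, and set
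$$z_o(\tfrac12+\delta x):=c+\chi(\delta x)(u_o(x)-c),\qquad \hat z_o(\tfrac12+\delta x):=c+\chi(\delta x)(\hat u_o(x)-c).$$
The first identity holds for small $\delta$.

Extend $z$ and $\tilde z$ to the line by successive even reflections. Evaluated at $(\frac12+\delta x,\delta^2t)$, they are uniformly bounded solutions whose initial values converge pointwise to $u_o$ and $\hat u_o$. By Lemma 1, their difference at time $T$ converges as a distribution to $(Su_o-S\hat u_o)(T)$.

Let $\Lambda$ bound $\alpha(z)$, and let $K$ bound $|W|$, where $W:=\Psi(z)-\Psi(c)$. Both bounds are independent of $\delta$. On $[\frac34,1]$, the function $W$ vanishes initially and solves $W_t=\alpha(z)W_{xx}$, with $W_x(1,t)=0$. Hence,
$$|W(x,t)|\le K\exp(\Lambda t/\delta^2)\,\frac{\cosh((1-x)/\delta)}{\cosh(1/(4\delta))}.$$
The same holds for $\tilde z$, so $|y-\tilde y|=O(\exp(-1/(4\delta)))$ on $[0,\delta^2T]$. By consistency, $\delta^{-1}|(\hat z-\tilde z)(\delta^2T)|_{L^1}\to0$. Therefore $e(\frac12+\delta\,\cdot\,,\delta^2T)$ also converges to $(Su_o-S\hat u_o)(T)$ as a distribution. Lower semicontinuity of the norm concludes the proof. ∎

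We now introduce fronts. A *profile with base $c$* is a solution $P>c$ to
$$\alpha(P)P'=P-c.$$
Since $(P^{-1})'(s)=\alpha(s)/(s-c)$, a profile is an increasing bijection from $\mathbb R$ onto $(c,\infty)$. Profiles with the same base are translates of one another. Fix $T>0$, and for $V>0$ let
$$\sigma(x,t):=-Vx+V^2(t-T).$$
Then $P(\sigma)$ solves $u_t=\Psi(u)_{xx}$, and is a front of speed $V$. It is unbounded, but it can be truncated at little cost.

**Lemma 3.** Fix a profile $P$ and $V>0$. For all sufficiently large $N$, every $u_o\in\mathscr C_b^3$ with $u_o\ge\min\{P(\sigma(\cdot,0)),N\}$ satisfies
$$Su_o\ge P(\sigma-1/V)\qquad\text{on }\{\sigma\le V,\ 0\le t\le T\}.$$
□

*Proof.* After translating the state, the base is $0$. Let $\epsilon(t):=N^{-1}\exp(2V^2t/\mu)$, and define $v(x,t)\in(0,1/\epsilon(t))$ by
$$P^{-1}(v)+D(v,t)=\sigma,\qquad D(v,t):=\int_0^v\frac{\epsilon\,\alpha(s)}{1-\epsilon s}\,ds.$$
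The left-hand side increases in $v$ from $-\infty$ to $+\infty$, with derivative $\alpha(v)/j$, where $j:=v(1-\epsilon v)$. Thus $\Psi(v)_x=-Vj$, and
$$\Psi(v)_{xx}=\frac{j}{\alpha(v)}V^2(1-2\epsilon v),\qquad v_t=\frac{j}{\alpha(v)}(V^2-D_t).$$
Moreover,
$$D_t=\dot\epsilon\int_0^v\frac{\alpha(s)}{(1-\epsilon s)^2}\,ds\ge\dot\epsilon\mu v=2V^2\epsilon v.$$
So $v$ is a subsolution. Since $v\le\min\{P(\sigma),N\}$, comparison gives $Su_o\ge v=P(\sigma-D(v,t))$. On $\{\sigma\le V\}$ we have $v\le P(V)$, so $D(v,t)\le1/V$ there when $N$ is large. ∎

For $\sigma_-<0<\sigma_+$, consider the window
$$\mathcal W_V:=\{\sigma_-\le\sigma\le\sigma_+,\ T-V^{-3/2}\le t\le T\}.$$
It shrinks to the point $(0,T)$ as $V\to\infty$, but it lasts much longer than the time scale $V^{-2}$ of the front. Its *sides* are its parts where $\sigma=\sigma_\pm$.

**Lemma 4.** Let $P$ be a profile with base $c$, and let $u_V$ be classical solutions on $\mathcal W_V$, for all large $V$.

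(i) If $u_V\le P(\sigma)$ on the sides, and $u_V$ is bounded above independently of $V$, then $\limsup_{V\to\infty}u_V(0,T)\le P(0)$.

(ii) If $u_V\ge P(\sigma)$ on the sides, and $u_V\ge c'$ for a fixed $c'>c$, then $\liminf_{V\to\infty}u_V(0,T)\ge P(0)$. □

*Proof.* For $|\kappa|<1$, the function
$$P\big(\sigma+\kappa(\sigma_+-\sigma)+\kappa(1-\kappa)V^2(T-t)\big)$$
is a front of speed $(1-\kappa)V$, with value $P(\kappa\sigma_+)$ at $(0,T)$. If $\kappa>0$, it lies above $P(\sigma)$ on $\mathcal W_V$ and tends uniformly to $+\infty$ on the bottom of $\mathcal W_V$. If $\kappa<0$, it lies below $P(\sigma)$ and tends uniformly to $c$ on the bottom. Compare it with $u_V$, let $V\to\infty$, and then let $\kappa\to0$. ∎

Suppose now that
$$\int_1^{\infty}\alpha(s)s^{-2}\,ds<\infty.\tag{4}$$
Then each profile belongs to a unique family $(P_c)_{c\in\mathbb R}$, with $P_c$ of base $c$, such that $P_c^{-1}(z)-P_{c'}^{-1}(z)\to0$ as $z\to\infty$ for all $c,c'$. We call such a family *coherent*. It is characterized by
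$$P_c^{-1}(z)=P_{c'}^{-1}(z)-\int_z^\infty\alpha(s)\Big(\frac1{s-c}-\frac1{s-c'}\Big)ds,\qquad z>\max\{c,c'\}.$$
In particular, $P_c$ increases with $c$. The *transfer map* $F(c):=P_c(0)$ is $\mathscr C^1$, and implicit differentiation gives
$$F'(c)=\frac{F(c)-c}{\alpha(F(c))}\int_{F(c)}^\infty\frac{\alpha(s)}{(s-c)^2}\,ds>0.\tag{5}$$
Given $c<c'$, some transfer map sends $c$ to $c'$. The following lemma shows that a fast front applies $F$ to the value of a solution at $(0,T)$.

**Lemma 5.** Assume (4), and fix a coherent family. Let $u_o\in\mathscr C_b^3$ equal $c_o$ near $-\infty$, and set
$$u:=Su_o,\qquad \zeta_V:=M_{N(V)}\big(P_{c_o}(\sigma(\cdot,0))\big)-c_o,\qquad u_V:=S(u_o+\zeta_V).$$
If $N(V)$ grows sufficiently fast, then $u_V(0,T)\to F(u(0,T))$ as $V\to\infty$. □

*Proof.* Take $c_-<\inf u_o$ and $c_+>\sup u_o$, and let $u_o=c_o$ on $(-\infty,-r]$. We claim that, for large $V$,
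$$\min\{P_{c_-}(\sigma),N(V)\}\le u_o+\zeta_V\le P_{c_+}(\sigma)\qquad\text{at }t=0.$$
For $x\le-r$, this follows from the ordering of the family. For $x\ge-r$, we have $\sigma(x,0)\le Vr-V^2T$, so $\zeta_V\to0$ and $P_{c_-}(\sigma)\to c_-$ uniformly, which proves the claim. Lemma 3 and comparison yield
$$P_{c_-}(\sigma-1/V)\le u_V\le P_{c_+}(\sigma)\qquad\text{on }\{\sigma\le V,\ t\le T\}.\tag{6}$$

Next, let $\Lambda$ be the maximum of $\alpha$ on $[c_-,P_{c_+}(0)]$. Since $\zeta_V\ge0$, we have $u_V\ge u$ everywhere. On $\{\sigma\le0,\ t\le T\}$, the function $W:=\Psi(u_V)-\Psi(u)$ solves (3), with $\alpha(u_V)\le\Lambda$ and with $W$ and $b$ bounded independently of $V$. The profile equation gives $\zeta_V\le(P_{c_o}(0)-c_o)\exp(\sigma/\Lambda)$ on the initial part of this set. Thus $K'\exp(K't+\sigma/\Lambda)$ is an upper barrier for $W$, for some $K'$ independent of $V$. Consequently,
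$$0\le u_V-u\le K\exp(\sigma/\Lambda)\qquad\text{on }\{\sigma\le0,\ t\le T\},\tag{7}$$
with $K$ independent of $V$.

Let $c:=u(0,T)$, $\eta>0$, and $P^\pm:=P_{c\pm\eta}(\cdot\pm\eta)$. By coherence, we can choose $\sigma_+$ so large that
$$P^-(\sigma_+)<P_{c_-}(\sigma_+),\qquad P_{c_+}(\sigma_+)<P^+(\sigma_+).$$
Choose $\sigma_-$ so negative that $K\exp(\sigma_-/\Lambda)\le\eta/2$ and $P^-(\sigma_-)\le c-\eta/2$. For large $V$, we have $|u-c|\le\eta/2$ on $\mathcal W_V$. By (6) and (7), $P^-(\sigma)\le u_V\le P^+(\sigma)$ on the sides, and $c-\eta/2\le u_V\le P_{c_+}(\sigma_+)$ throughout $\mathcal W_V$. By Lemma 4, every limit point of $u_V(0,T)$ lies in $[P^-(0),P^+(0)]$. Let $\eta\to0$. ∎

### B. Proof of Theorem 1

Take $T=1$, and a nonzero $\chi\in\mathscr C_c^\infty(\mathbb R)$ with $0\le\chi\le1$. By Lemma 2, it suffices to find $u_o\in\mathscr C_b^3$ such that
$$S(u_o+\varepsilon\chi)(0,T)-Su_o(0,T)>g_*.\tag{8}$$
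The change $z\mapsto-z$ replaces $\alpha$ by $\alpha(-\,\cdot)$ and preserves this assertion. We call it *reflection*.

*Case 1: (4) fails for $\alpha$ or for its reflection.* We may assume that it fails for $\alpha$. Let $P$ be the profile with base $0$ and $P(0)=1$, and let $\zeta_V:=M_{N(V)}(P(\sigma(\cdot,0)))$, with $N(V)$ given by Lemma 3. By comparison, $S\zeta_V(0,T)\le1$. The solution $\hat u_V:=S(\zeta_V+\varepsilon\chi)$ satisfies
$$\hat u_V\ge\max\{S(\varepsilon\chi),\,P(\sigma-1/V)\}\qquad\text{on }\{\sigma\le V,\ t\le T\}.$$
By the strong maximum principle, $g:=S(\varepsilon\chi)(0,T)\in(0,1]$.

Let $\hat P$ be the profile with base $g/2$ and $\hat P(0)=3$. Since (4) fails, $\hat P^{-1}(z)-P^{-1}(z)\to+\infty$ as $z\to\infty$. Hence $\hat P(\sigma_+)<P(\sigma_+)$ for some $\sigma_+>0$. Choose $\sigma_-$ with $\hat P(\sigma_-)\le3g/4$. For large $V$, we have $\hat u_V\ge3g/4$ on $\mathcal W_V$, and Lemma 4(ii) gives $\liminf\hat u_V(0,T)\ge3$. So (8) holds with $g_*=1$.

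*Case 2: (4) holds for $\alpha$ and for its reflection.* Let $\mathcal R\subset\mathbb R^2$ be the closure of the set of points
$$\big(Su_o(0,T),\ S(u_o+\varepsilon\chi)(0,T)\big),$$
where $u_o\in\mathscr C_b^3$ is constant near $-\infty$. In Lemma 5, the same $\zeta_V$ can be used for $u_o$ and $u_o+\varepsilon\chi$, and $u_o+\zeta_V$ is again in $\mathscr C^3_b$ and constant near $-\infty$. Thus $\mathcal R$ is invariant under $(c,c')\mapsto(F(c),F(c'))$ for every transfer map $F$. It is also invariant under the maps obtained by reflection. These have positive derivative and can send a given value to any smaller one.

After a reflection if necessary, $\alpha'\ge\kappa>0$ on some interval $[a,a+2r]$. Let $\Lambda:=\alpha(a+2r)$, $h:=r/n$, and $c_i:=a+ih$. For $0\le i<n$, choose a transfer map with $F_i(c_i)=c_{i+1}$. By (5),
$$F_i'(c_i)\ge h\int_h^r\frac{1+\kappa(s-h)/\Lambda}{s^2}\,ds\ge1+\frac{b_n}{n},\qquad b_n:=\frac{\kappa r}{\Lambda}(\log n-1)-1.$$
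Fix a reflected transfer map $\check F$, independent of $n$, with $\check F(a+r)=a$. The cycle $G:=\check F\circ F_{n-1}\circ\dots\circ F_0$ fixes $a$. For large $n$,
$$G'(a)\ge\check F'(a+r)(1+b_n)>2.$$
Fix such an $n$. There is $g_*>0$, depending only on $\Psi$, such that $G(a+g)\ge a+2g$ for all $g\in[0,g_*]$.

The choice $u_o\equiv a$ shows that $\mathcal R$ contains $(a,a+g)$ for some $g>0$. Applying $G$ finitely many times gives a point $(a,a+g')\in\mathcal R$ with $g'>g_*$. This proves (8). ∎

## VI. Unbounded Overshoot in $L^p$

The fronts above amplify the error near one point only. For finite $p$ we need other mechanisms, which depend on the behavior of $\Psi$ at infinity.

**Theorem 2.** Let Assumption 1 hold, with $\alpha$ not constant. Suppose that $\Psi$, or its reflection $-\Psi(-\,\cdot)$, satisfies one of the following conditions.

(a) For some $\gamma>0$, $\alpha(ns)/\alpha(n)\to s^\gamma$ as $n\to\infty$, locally uniformly in $s>0$.

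(b) $\alpha$ has finite and distinct limits $a_\pm$ at $\pm\infty$.

(c) $\alpha$ is bounded, and $\Psi(z)-az$ is bounded for some constant $a$.

(d) $\displaystyle\inf_{c\in\mathbb R,\ r>0}\ \frac{\Psi(c)-\Psi(c-r)}{\Psi(c+r)-\Psi(c)}=0.$

Then, for every consistent observer, every $p\in(1,\infty]$, and all $C,\varepsilon>0$, there are an admissible pair and a time $t\in(0,\varepsilon]$ such that
$$|e(t)|_{L^p}>C\,|e_o|_{L^p}.$$
□

**Corollary 1.** Let Assumption 1 hold, with $\alpha$ monotone, and let $p\in(1,\infty]$. A consistent observer satisfying (1) for all admissible pairs exists if and only if $\alpha$ is constant. □

*Proof.* Remark 1 covers constant $\alpha$. Otherwise, we may assume that $\alpha$ is nondecreasing. If it is bounded, (b) holds. If it is unbounded, (d) holds, as one sees by taking $c=0$ and $r\to\infty$. ∎

### A. Preliminary Lemmas

Fix $p\in(1,\infty]$, so that $q<\infty$. Let $\mathcal L\in[1,\infty]$ be the smallest constant such that
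$$|(Su_o-S\hat u_o)(t)|_{L^p}\le\mathcal L\,|u_o-\hat u_o|_{L^p}\tag{9}$$
for all $t\ge0$ and all pairs on the line. Rescaling the state and time shows that $\mathcal L$ is unchanged when $\Psi$ is replaced by $A\Psi(c+r\,\cdot)+A'$, with $Ar>0$.

**Lemma 6.** Suppose that $\mathcal L<\infty$, and let $u=Su_o$ and $h_o\in\mathscr C_c^\infty(\mathbb R)$. The problem
$$h_t=(\alpha(u)h)_{xx},\qquad h(0)=h_o,\tag{10}$$
has a unique solution in each $X_1(T)$, and $|h(t)|_{L^p}\le\mathcal L|h_o|_{L^p}$ for all $t$. □

*Proof.* By Lemma 1, the quotients $h^s:=(S(u_o+sh_o)-u)/s$, $0<s\le1$, are bounded in $X_1(T)$. Their secant coefficients therefore converge to $\alpha(u)$, boundedly and in measure, as $s\to0$. Any weak limit $h$ solves (10), and it is unique by Lemma 1. By (2), $h^s(t)\to h(t)$ as distributions for each $t$, so the bound follows from (9). ∎

The next lemma says that a rapidly oscillating coefficient increases the $L^p$ norm by a fixed factor. It isolates one step of a cascade in the spirit of [6]. The proof uses the oscillating test functions of homogenization theory [9].

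**Lemma 7.** Let $\Theta$ be bounded, measurable, periodic, and not almost everywhere constant, and let $v\in\mathbb R$. There is $\rho\in(0,1)$, depending only on $\Theta,v,p$, with the following property. Set $s_n:=nx-vn^2(t-T)$. Let $h^n$ solve $h^n_t=(\theta^nh^n)_{xx}$ on $Q_{T+1}$, and suppose that:

- the $\theta^n$ are uniformly bounded, and $\theta^n-\Theta(s_n)\to0$ in measure on $\mathbb R\times(T,T+1)$;
- $|h^n(t)|_{L^p}\le K$ for all $n$ and $t$;
- $h^n(T)\to h^*$ as distributions.

Then $|h^*|_{L^p}\le\rho K$. □

*Proof.* Denote the mean over a period by $\langle\cdot\rangle$. Since $\Theta$ is not constant, there is a smooth $\chi$ with the same period such that $\langle\Theta\chi''\rangle<0$. As $\langle\chi'\rangle=0$, we can multiply $\chi$ by a small positive number so that
$$H:=1+\Theta\chi''-v\chi'\qquad\text{satisfies}\qquad\rho:=\langle|H|^q\rangle^{1/q}\in(0,1).$$

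Let $\varphi\in\mathscr C_c^\infty(\mathbb R)$ and $\tau\in(0,1)$, and let $\phi\in\mathscr C_c^\infty(T,T+\tau)$ be nonnegative with integral one. Testing the equation with $n^{-2}\chi(s_n)\varphi(x)\phi(t)$ gives
$$\iint h^n\big(\theta^n\chi''(s_n)-v\chi'(s_n)\big)\varphi\phi=O(1/n).$$
Since $q<\infty$, replacing $\theta^n$ by $\Theta(s_n)$ changes the integral by $o(1)$. Hölder's inequality and periodic averaging then give
$$\iint h^n\varphi\phi=\iint h^nH(s_n)\varphi\phi+o(1)\le\rho K|\varphi|_{L^q}+o(1).$$
By the equation, the left-hand side differs from $\int h^n(T)\varphi$ by at most $\tau K|\varphi''|_{L^q}\sup|\theta^n|$. Let $n\to\infty$, and then $\tau\to0$. ∎

Under (c), any prescribed oscillation can be produced without forcing.

**Lemma 8.** Assume (c). Every measurable real function on $Q_T$ is a limit in measure of solutions $Su_o$ with $u_o\in\mathscr C_c^\infty(\mathbb R)$. □

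*Proof.* Note that $a\ge\mu$. We first treat the heat equation $v_t=av_{xx}$. This case is a form of Jones's theorem [7], and we prove it with Tychonoff's series [10].

Let $\mathcal H$ be the closure in measure of the solutions with initial values in $\mathscr C_c^\infty$. It is a vector space. By Lemma 1 with $\lambda$ large, it contains every smooth solution with at most exponential growth in $x$. Let $f(t)=\sum f_n\exp(i\omega_nt)$ be real, periodic, and of Gevrey order $3/2$, so that $|f_n|\le C\exp(-c|n|^{2/3})$. The series
$$\sum_nf_n\exp(i\omega_nt)\cosh\Big(\sqrt{i\omega_n/a}\,(x-x_0)\Big)=\sum_{j\ge0}f^{(j)}(t)\frac{(x-x_0)^{2j}}{a^j(2j)!}$$
converge locally uniformly, and they are equal because the underlying double series converges absolutely. Their sum belongs to $\mathcal H$.

Given an interval $J\subset(0,T)$, take a period larger than $T$. On $[0,T]$, let $f$ be $\exp(-a\kappa^2(t-t_0))$ times a Gevrey cutoff that is supported in $J$ and equals one on most of $J$. The second series shows, as the cutoff tends to $1_J$, that
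$$1_J(t)\exp(-a\kappa^2(t-t_0))\cos(\kappa(x-x_0))\in\mathcal H.$$
Subdividing $J$ gives $1_J(t)\cos(\kappa(x-x_0))\in\mathcal H$ for all $J,\kappa,x_0$. These functions span a dense subspace of $L^2$ on each bounded rectangle. Hence $\mathcal H$ contains every measurable function.

For the nonlinear equation, it suffices to approximate $u^*\in\mathscr C_c^\infty(Q_T)$. Let $B(z):=\Psi(z)-az$, and let $w$ be the bounded solution to $w_t=aw_{xx}+B(u^*)_{xx}$, $w(0)=0$. Choose solutions $v^n$ of the heat equation, with $v^n(0)\in\mathscr C_c^\infty$, that converge in measure to $u^*-w$. Then $d^n:=S(v^n(0))-v^n-w$ solves (2) with zero initial value, a secant coefficient in $[\mu,\sup\alpha]$, and
$$f^n=B(v^n+w)-B(u^*).$$
Since $B$ is bounded and continuous, $f^n\to0$ in $X_1(T)$. By Lemma 1, $d^n\to0$ in $X_1(T)$, so $S(v^n(0))\to u^*$ in measure. ∎

### B. Proof of Theorem 2

By Lemma 2, it suffices to prove that $\mathcal L=\infty$. We assume that $\mathcal L<\infty$ and derive a contradiction in each case.

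*Case (a).* Fix $T\in(0,1)$, and let
$$\Psi_\infty(s):=\frac{s^{\gamma+1}-1}{\gamma+1},\qquad\nu:=\frac{\gamma}{2\gamma+4},\qquad\vartheta(x,t):=\frac{\nu x^2}{1-t}+(1-t)^{-2\nu}.$$
One checks that $\vartheta_t=\vartheta\vartheta_{xx}+\vartheta_x^2/\gamma$. This says that $Z:=\vartheta^{1/\gamma}$ solves $Z_t=\Psi_\infty(Z)_{xx}$. It is the blow-up solution used in [4].

We first approximate $\vartheta$ by coefficients to which Lemma 6 applies. Let $Z^N$ be the bounded solution of the same equation with initial value $M_N(Z(0))$. Then $1\le Z^N\le Z$, and
$$0\le\Psi_\infty(Z)-\Psi_\infty(Z^N)\le\vartheta\,(Z-Z^N).$$
The weight $w:=(1+x^2)^{-1-1/\gamma}$ satisfies $\vartheta|w''|\le C_Tw$ on $Q_T$, and $Zw$ is integrable. It can be used as a test function, since cutting it off at $|x|\sim R$ produces an error $O(1/R)$. By Grönwall's inequality,
$$\int(Z-Z^N)(t)\,w\le\exp(C_Tt)\int(Z-Z^N)(0)\,w\longrightarrow0\qquad\text{as }N\to\infty.$$

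For fixed $N$, the potentials $\Psi_n(s):=(\Psi(ns)-\Psi(n))/(n\alpha(n))$ converge to $\Psi_\infty$ in $\mathscr C^1([1,N+1])$. By Lemma 1, their solutions with initial value $M_N(Z(0))$ converge to $Z^N$ in $X_1(T)$. A diagonal choice gives solutions $u^j$, for potentials $\Psi_{n_j}$, such that $\theta^j:=\Psi_{n_j}'(u^j)\to\vartheta$ in $L^q$ on bounded subsets of $Q_T$. All these potentials have the same constant $\mathcal L$.

Take $\varphi\in\mathscr C_c^\infty(1,2)$ with $|\varphi|_{L^q}=1$. For $\epsilon\in(0,1)$, let
$$\psi(x):=\epsilon^{1/q}x^{-1/q}\varphi(\epsilon\log x)\quad(x>0),\qquad\lambda_q:=\frac1q+\frac1{q^2},$$
and extend $\psi$ by zero. Then $|\psi|_{L^q}=1$ and $|x^2\psi''-\lambda_q\psi|_{L^q}=O(\epsilon)$. Since $x\ge\exp(1/\epsilon)$ on the support of $\psi$, we obtain
$$\Big|\vartheta\psi''-\frac{\nu\lambda_q}{1-t}\psi\Big|_{L^q}\le C_T'\,\epsilon\qquad\forall t\le T.$$
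Choose $h_o\in\mathscr C_c^\infty$ with $|h_o|_{L^p}\le1$ and $\int h_o\psi\ge1/2$. Let $h$ solve (10) with coefficient $\theta^j$, and set $I(t):=\int h(t)\psi$. By Lemma 6, $|I|\le\mathcal L$, and
$$\int_0^T\Big|\dot I-\frac{\nu\lambda_q}{1-t}I\Big|dt\le\mathcal L\Big(C_T'\epsilon+\int_0^T|(\theta^j-\vartheta)\psi''|_{L^q}dt\Big)\le\frac14,$$
if we take first $\epsilon$ small and then $j$ large. Integrating the derivative of $(1-t)^{\nu\lambda_q}I$ gives
$$\mathcal L\ge I(T)\ge\tfrac14(1-T)^{-\nu\lambda_q}.\tag{11}$$
This is impossible for $T$ close to $1$.

*Case (b).* The potentials $(\Psi(ns)-\Psi(0))/n$ have derivatives in $[\mu,\sup\alpha]$. They converge locally uniformly to $\Psi_\infty(s):=a(s)s$, where $a(s):=a_\pm$ for $\pm s>0$. By Lemma 1, their solutions with a given initial value $u_o$ form a Cauchy sequence in each $X_1(T)$. The limit $S^\infty u_o$ is a bounded solution of $u_t=\Psi_\infty(u)_{xx}$, and (9) passes to the limit. Let $\ell\in[1,\mathcal L]$ be the best constant in (9) for $S^\infty$.

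We construct a growing wave train. Let $a_1<a_2$ be the two values $a_\pm$, and take $\omega>1/(4a_1)$. Gluing arcs of damped sine waves gives a nonzero $\mathscr C^1$ solution of
$$a(G)G''+G'+\omega G=0.$$
The arcs alternate in sign and have lengths $l_i=2\pi a_i/\sqrt{4a_i\omega-1}$. Across an arc, $|G'|$ is multiplied by $\exp(-l_i/(2a_i))$. Hence $G(s)=\exp(-bs)G_0(s)$, where $G_0$ is periodic with two zeros per period, and
$$b=\frac{l_1/(2a_1)+l_2/(2a_2)}{l_1+l_2}.$$
As $\omega\downarrow1/(4a_1)$, we have $l_1\to\infty$ while $l_2$ stays bounded, so $b\to1/(2a_1)$. We can therefore fix $\omega$ with $b>\omega$. The relation
$$\Psi_\infty(Z)=\exp(-\omega t)G(x-t)=\exp\big((b-\omega)t-bx\big)G_0(x-t)$$
defines a locally Lipschitz solution $Z$ of $Z_t=\Psi_\infty(Z)_{xx}$. The rescaled solutions $Z^n(x,t):=Z(nx,n^2(t-T))$ tend to zero in measure for $t<T$, while $|Z^n|\to\infty$ in measure for $t>T$. By Lemma 1 with $\lambda>2bn$, there is $\zeta_n\in\mathscr C_c^\infty$ such that $Y^n:=S^\infty\zeta_n$ is within $1/n$ of $Z^n$ in $L^2((-n,n)\times(0,T+1))$.

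Now take any pair on the line and any $T>0$. Set $u:=S^\infty u_o$ and $u^n:=S^\infty(u_o+\zeta_n)$, and define $\hat u,\hat u^n$ likewise. The function $d^n:=u^n-u-Y^n$ solves (2) with zero initial value and
$$f^n=\Psi_\infty(u+Y^n)-\Psi_\infty(u)-\Psi_\infty(Y^n),\qquad|f^n|\le2a_2\min\{|u|,|Y^n|\}.$$
Thus $f^n$ is uniformly bounded and tends to zero in $X_1(T)$. By Lemma 1, $d^n$ is bounded in $X_1(T+1)$, and $d^n(T)\to0$ as distributions. The same holds with hats.

It follows that $h^n:=u^n-\hat u^n$ satisfies $h^n(T)\to(u-\hat u)(T)$. Moreover, on each bounded subset of $\mathbb R\times(T,T+1)$, both $u^n$ and $\hat u^n$ have the sign of $Z^n$ outside a set whose measure tends to zero. Where they do, the secant coefficient of $h^n$ equals $a(G_0(s_n))$, with $v=1$. Lemma 7, with $\Theta=a(G_0)$, yields
$$|(u-\hat u)(T)|_{L^p}\le\rho\,\ell\,|u_o-\hat u_o|_{L^p}.$$
This holds for all pairs and all $T>0$, and for $T=0$ by lower semicontinuity. Hence $\ell\le\rho\ell$, a contradiction.

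*Case (c).* Let $\ell\in[1,\mathcal L]$ be the best constant in the bound of Lemma 6, over all $u$, $h_o$ and $t$. Fix $u$, $h_o$ and $T>0$, and let $h$ solve (10). Choose, once and for all, a smooth periodic $U$ such that $\Theta:=\alpha(U)$ is not constant.

Apply Lemma 8 on $Q_{T+1}$ to the function equal to $u$ for $t<T$ and to $U(nx)$ for $t>T$. We obtain a solution $u^n$ that is within $1/n$ of this function on $(-n,n)\times(0,T+1)$, outside a set of measure $1/n$. Let $h^n$ solve (10) with $u^n$ in place of $u$, so that $|h^n(t)|_{L^p}\le\ell|h_o|_{L^p}$.

The difference $h^n-h$ solves (2) with $\theta=\alpha(u^n)$ and $f=(\alpha(u^n)-\alpha(u))h$. Since $\alpha$ is bounded, $f\to0$ in $X_1(T)$. Hence $h^n(T)\to h(T)$ by Lemma 1. Lemma 7, with $v=0$, gives $|h(T)|_{L^p}\le\rho\ell|h_o|_{L^p}$. As before, $\ell\le\rho\ell$, a contradiction.

*Case (d).* For arbitrarily small $\eta>0$, we can rescale the potential, without changing $\mathcal L$, so that
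$$\Psi(-1)=0,\qquad\Psi(0)=\eta,\qquad\Psi(1)=1+\eta.$$
Fix a smooth nondecreasing $u_o$, equal to $-1$ for $x\le0$ and to $2$ for $x\ge1$. Then $u:=Su_o$ is nondecreasing in $x$. Applying (9) to $u_o$ and its translates gives $|u_x(t)|_{L^p}\le\mathcal L|u_o'|_{L^p}$. Since $p>1$, there is $\delta\in(0,1]$, independent of $\eta$ and $t$, such that $u(t)$ varies by at most $1/2$ on intervals of length $\delta$.

Let $U:=\int_0^t\Psi(u)\,ds$, so that $U\ge0$ and $U_{xx}=u-u_o$. Suppose that $u(0,\cdot)$ first vanishes at time $t_1$. At that time, $0\le U\le\eta t_1$ for $x\le0$, and $U_{xx}\ge1/2$ on $[-\delta,0]$. Thus
$$\delta^2/8\le U(0,t_1)-2U(-\delta/2,t_1)+U(-\delta,t_1)\le2\eta t_1.$$
Choose $\eta$ so small that $\delta^2/(16\eta)>66$. For $t\le66$ and $x\le0$, we then have $0\le U\le1$ and $0\le U_{xx}\le1$. By Taylor's formula, $U_x(0,t)\le2$. Since $U_{xx}\le3$ on $[0,1]$, both $U(1,t)$ and $U_x(1,t)$ are at most $5$. Since $U_{xx}\le0$ for $x\ge1$, we get $U(13,66)\le65$.

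Consequently, $\Psi(u(13,t))<1$ for some $t\le66$. At that time $u<1$ on $[1,13]$, so $U_{xx}\le-1$ there. This gives $U(13,t)\le5+60-72<0$, a contradiction. ∎

## VII. Example

The plasma model simulated in [1] has $\alpha(z)=(1+z^2)^{5/4}$. It satisfies (a) with $\gamma=5/2$. For $p=2$, the exponent in (11) is $\nu\lambda_q=5/24$. By [1] and Theorem 2, $\hat\Sigma$ satisfies (1) for this model exactly when $p=1$, whatever the gain. The proof of case (a) and the construction in Lemma 2 need only positive initial conditions. Restricting the model to positive temperatures therefore does not remove the obstruction.

Growth of the diffusivity is not needed either. Condition (b) covers $\alpha(z)=2+\tanh z$. Condition (c) covers $\alpha(z)=2+\cos z$, and also $\alpha=1+\eta\chi$ for any $\eta>0$ and any nonzero, nonnegative $\chi\in\mathscr C_c^\infty(\mathbb R)$. In the last example, for each $p>1$, the worst-case $L^p$ overshoot of $\hat\Sigma$ is at most $1/\cos\xi$ when $\eta=0$, and is infinite for every $\eta>0$.

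## VIII. Conclusion and Perspectives

For consistent observers, the uniform $L^1$ guarantee of [1] has no $L^\infty$ counterpart unless the equation is linear. Under any of the conditions of Theorem 2, it has no counterpart in any $L^p$ with $p>1$. In these cases, a stronger norm requires constants that depend on the initial conditions, or a restriction on the class of states.

We have not proved the finite-$p$ statement for every nonconstant diffusivity. For instance, $\alpha(z)=\log(2+z^2)$ is covered by Theorem 1 but not by Theorem 2. We conjecture that conditions (a)–(d) can be dropped. For bounded diffusivities, it would be enough to prove Lemma 8 without assuming that $\Psi(z)-az$ is bounded.
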